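# ARBITRARY SPARSITY PATTERNS ALONG THE PENALTY PATH IN PURELY TIME-DEPENDENT OPTIMAL CONTROL OF PARABOLIC PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the weight of a sparsity term is expected to shrink the support of an optimal control. We show that, over a compact range of positive weights and up to time sets of arbitrarily small measure, the support can follow any prescribed pattern. For a quasilinear parabolic equation with one actuator and $L^1$-penalization, this is achieved by choosing the desired state alone, with unique optimal controls. We assume a positive Tikhonov parameter, sufficiently wide control bounds, a constant initial state at which the diffusion coefficient has nonzero derivative, and a nondegenerate actuator in $L^4$, such as a nonconstant indicator function. For linear equations we obtain corresponding results with two suitably chosen actuators. The constructions cover all seven sparsity functionals of Hoppe and Neitzel, with time-independent patterns for the functional that selects actuators globally in time.

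## 1. Introduction

We study how the support of a sparse optimal control depends on the weight $\beta$ in the problems of Hoppe and Neitzel [7]:

$$\min_{u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(I\times\Omega)}^2+\frac\alpha2\|u\|_{L^2(I,\mathbb R^m)}^2+\beta j_k(u),\tag{P$_k$}$$

$$\text{s.t.}\quad\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=\sum_{i=1}^mu_i(t)\,b_i\quad\text{on }I\times\Omega,\qquad y(0)=y_0.\tag{Eq}$$

Here $\alpha,\beta>0$, $I=(0,T)$, and

$$j_1=\sum_i\|u_i\|_{L^1},\quad j_2=\sum_i\|u_i\|_{L^2},\quad j_3=\big\||u|_2\big\|_{L^1},\quad j_4=\Big(\sum_i\|u_i\|_{L^1}^2\Big)^{1/2},$$

$$j_5=\big\||u|_1\big\|_{L^2},\qquad j_6=\tfrac12j_4^2,\qquad j_7=\tfrac12j_5^2 .$$

Theorem 2.4 of [7] describes the zero set of an optimal control $\bar u_\beta$ for fixed $\beta$. Its authors offer the heuristic that a larger $\beta$ gives a smaller support, and they remark that the size of the support is hard to predict. One may hope to complement their theorem by some law in $\beta$, since $j_k(\bar u_\beta)$ is always nonincreasing along global solutions.

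We show that the support obeys no such law. Take, for instance, the domain, the nonlinearity and any one actuator from the numerical example of [7], with sufficiently wide bounds. As $y_d$ varies, the functions $\beta\mapsto|\{\bar u_\beta\ne0\}|$ approximate uniformly every continuous function from $[\beta_-,\beta_+]\subset(0,\infty)$ to $[0,T]$. The location of the support can be prescribed as well. The solutions involved are unique and satisfy the second-order sufficient condition of [7], so jumps between competing minimizers play no role.

Sparse control by $L^1$-penalization goes back to Stadler [13]. Directional sparsity is developed in [3, 6], and $j_7$ appears as a switching penalty in [4]. Tröltzsch and Wachsmuth [14] determine the switching structure for a one-dimensional heat equation with terminal observation and fixed $\beta$.

The closest results on the dependence of supports on $\beta$ that we know concern the finite-dimensional lasso. Its supports are nested if the inverse Gram matrix is diagonally dominant [5]. In general, a path with $n$ variables can have $(3^n+1)/2$ linear pieces, as Mairal and Yu [8] show by designing the matrix. In (P$_k$) the Hessian is generated by a parabolic equation, and in our first theorem neither the equation nor the actuator may be changed. Moreover, we prescribe the supports themselves and the weights at which they occur.

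The proof of that theorem has two steps. First, we solve the problem for the integrator $x'=u$ with an indefinite quadratic cost. Each short time cell contains a small part whose total control is a prescribed function of $\beta$, and this part switches the rest of the cell on and off. As in [8], variables on very different scales drive one another.

Second, we make the nonlinearity produce that cost through a large desired state. Large targets were used in [10] to obtain nonuniqueness, and comparing the state with $b\int_0^tu$ is the idea of Goh's transformation; see [1]. The additional ingredient here is a partition whose cell lengths grow exponentially in time. It makes the comparison valid for all admissible controls and hence gives information on global solutions.

## 2. Problem setting and main results

### 2.1. Notation and assumptions

Let $Q=I\times\Omega$. Norms and inner products without subscript are those of $L^2$. The following hypotheses are those of [7] and hold throughout.

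**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with homogeneous Neumann conditions on a relatively open set $\Gamma_N\subset\partial\Omega$ and homogeneous Dirichlet conditions on $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts.
2. The matrix function $\mu$ is measurable, symmetric, bounded and uniformly elliptic. The function $\xi\in C^{2,1}_{\rm loc}(\mathbb R)$ lies between two positive constants. With $A=-\nabla\cdot\mu\nabla$, the map $A+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism for some $p\in(d,4)$.
3. For some $s\in(2,\infty)$ with $2/s<1-d/p$, we have $y_0\in(W_D^{-1,p},W_D^{1,p})_{1-1/s,s}$. Further, $b_i\in W_D^{-1,p}$, $y_d\in L^\infty(I,L^p)$, and $U_{\rm ad}=\{u_a\le u\le u_b\}$ with $u_a\le u_b$ in $L^\infty(I,\mathbb R^m)$.

On $L^2(\Omega)$, the operator $A$ has an orthonormal basis of eigenfunctions $\phi_j\in W_D^{1,p}\subset C(\overline\Omega)$ with eigenvalues $\lambda_j\ge0$. We denote the control-to-state map by $S$ and set

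$$h(u)=\tfrac12\|S(u)-y_d\|^2,\qquad f(u)=h(u)+\tfrac\alpha2\|u\|^2,$$

$$x_v(t)=\int_0^tv,\qquad\operatorname{sh}_\beta(r)=\operatorname{sign}(r)(|r|-\beta)_+ .$$

We use three published facts.

**(F1)** The map $S\colon L^s(I,\mathbb R^m)\to C(\overline Q)$ is twice continuously differentiable, $S(U_{\rm ad})$ is bounded in a Hölder space on $\overline Q$, and (P$_k$) has a global solution. The derivatives $h'(u)$ and $h''(u)$ extend continuously to $L^2$. See [9] and [2, Sections 3 and 4].

**(F2)** A solution of (P$_1$) satisfies, componentwise,
$$\alpha\bar u=\operatorname{Proj}_{[\alpha u_a,\alpha u_b]}\operatorname{sh}_\beta(\bar q),\qquad\bar q:=-\nabla h(\bar u).$$
This is the pointwise form of the variational inequality in [7, Theorem 2.4].

**(F3)** The operator $A$ has maximal parabolic regularity on $L^4(Q)$ [7, Proposition 4.3]. That is, $\mathcal M:=A(\partial_t+A)^{-1}$, with zero initial value, is bounded on $L^4(Q)$.

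The next assumption is needed only for the quasilinear result.

**Assumption 2.2.** Let $m=1$ and $b=b_1\in L^4(\Omega)$.

1. The initial state $y_0$ is a constant, which is zero if $\Gamma_D\ne\emptyset$, and $\xi'(y_0)\ne0$.
2. There is no $c\in\mathbb R$ such that $b^2\in\operatorname{Dom}_{L^2}(A)$ and $A(b^2)=cb$.

Every indicator function of a set of measure strictly between $0$ and $|\Omega|$ satisfies the second condition, because it does not belong to $W^{1,2}$.

### 2.2. Main results

Fix $\mathcal B=[\beta_-,\beta_+]\subset(0,\infty)$. A *pattern* over $\mathcal B$ is a pair $(E_0,E_1)$ of disjoint compact subsets of $\mathcal B\times\bar I$. The control is meant to vanish on $E_0$ and to be nonzero on $E_1$. The error of $w\in L^2(I)$ at the weight $\beta$ is

$$\operatorname{err}_\beta(w)=|\{t:(\beta,t)\in E_0,\ w(t)\ne0\}|+|\{t:(\beta,t)\in E_1,\ w(t)=0\}|.$$

For $m=1$, the functionals that produce sparsity in time are $j_1=j_3=j_4$ and $j_6$.

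**Theorem 2.3 (One actuator, quasilinear equation).** *Let Assumption 2.2 hold, let $k\in\{1,3,4,6\}$, and suppose that $u_a\le-7\beta_+/\alpha$ and $u_b\ge7\beta_+/\alpha$. For every pattern and every $\epsilon>0$ there are $y_d\in C^\infty(\bar I,C(\overline\Omega))$ and $c>0$ such that, for all $\beta\in\mathcal B$:*

1. *(P$_k$) has exactly one global solution $\bar u_\beta$;*
2. *$f''(\bar u_\beta)v^2\ge c\|v\|^2$ for all $v\in L^2(I)$;*
3. *$\operatorname{err}_\beta(\bar u_\beta)\le\epsilon$.*

**Corollary 2.4.** *Under these hypotheses, each of the following can be achieved by a choice of $y_d$.*

1. *Given distinct $\beta_1,\dots,\beta_n\in\mathcal B$ and measurable $F_1,\dots,F_n\subset I$, each set $\{\bar u_{\beta_i}\ne0\}$ differs from $F_i$ by a set of measure at most $\epsilon$.*
2. *Given a continuous $\sigma\colon\mathcal B\to[0,T]$, the measure of $\{\bar u_\beta\ne0\}$ differs from $\sigma(\beta)$ by at most $\epsilon$ for all $\beta\in\mathcal B$.*

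For the first statement, approximate $F_i$ and $I\setminus F_i$ from inside by compact sets. For the second, apply the theorem with $\epsilon/2$ to $E_0=\{t\ge\sigma(\beta)\}$ and $E_1=\{t\le\sigma(\beta)-\epsilon/2\}$. In particular, the support may alternate any finite number of times between almost none and almost all of $I$.

The functionals $j_2,j_5,j_7$ select among actuators, so their first relevant case is $m=2$. There a linear equation suffices.

**Theorem 2.5 (Two actuators, linear equation).** *Let $\xi$ be constant, $y_0=0$, $m=2$ and $k\in\{1,2,5,7\}$. Let a pattern and $\epsilon>0$ be given, with $E_i=\mathcal B_i\times\bar I$ if $k=2$. Then there are $b_1,b_2\in\operatorname{span}\{\phi_1,\phi_2\}$ and $y_d\in C^\infty(\bar I,C(\overline\Omega))$ such that, for all sufficiently wide bounds and all $\beta\in\mathcal B$, the unique solution $(\bar u_{\beta,1},\bar u_{\beta,2})$ has the following property.*

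1. *If $k=1$, then $\operatorname{err}_\beta(\bar u_{\beta,1})\le\epsilon$ and $|\{\bar u_{\beta,2}\ne0\}|\le\epsilon$.*
2. *If $k\in\{5,7\}$, then outside a fixed time set of measure at most $\epsilon$, exactly the first component is nonzero on $E_1$ and exactly the second on $E_0$.*
3. *If $k=2$, then $\bar u_{\beta,1}\equiv0$ for $\beta\in\mathcal B_0$ and $\bar u_{\beta,1}\not\equiv0$ for $\beta\in\mathcal B_1$.*

One cannot dispense with both the nonlinearity and the second actuator.

**Proposition 2.6.** *Let $\xi$ be constant, $m=1$ and $k\in\{1,3,4,6\}$. Then $\beta<\beta'$ implies $|\bar u_{\beta'}|\le|\bar u_\beta|$ a.e. on $I$.*

### 2.3. Overview

Section 3 constructs the patterns for a quadratic model that involves no PDE. Sections 4.1 and 4.2 transfer them to (Eq) and prove Theorem 2.3. Section 4.3 proves Theorem 2.5. Section 4.4 proves Proposition 2.6 and discusses the limits of the results.

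## 3. Prescribed patterns on an abstract level

### 3.1. Profiles

A *profile* is a continuous piecewise affine function $\psi\colon[0,\infty)\to[0,1]$ that vanishes on $[2\beta_+,\infty)$. It *fits* an interval $D\subset\bar I$ if $\psi(\beta)=i$ whenever $(\beta,t)\in E_i$ for some $t\in D$, $i=0,1$.

Every closed interval shorter than $\operatorname{dist}(E_0,E_1)$ has a fitting profile, since the two sets of weights involved are compact and disjoint. Covering $\bar I$ by finitely many overlapping intervals of this kind, we obtain a finite set $\Psi$ of profiles such that every sufficiently short interval is fitted by one of them.

Each $\psi\in\Psi$ is a finite sum $\sum_jc_j(\beta_j-\beta)_+$ with $0<\beta_j\le2\beta_+$. Set $C_\Psi=\max_\Psi\sum_j|c_j|$. Let $a>0$ and let $D$ be an interval with $|D|\ge aC_\Psi$. Define $g=\operatorname{sign}(c_j)\beta_j$ on disjoint subintervals of lengths $a|c_j|$, and $g=0$ elsewhere. Then

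$$|g|\le2\beta_+,\qquad\int_D\operatorname{sh}_\beta(g)=a\,\psi(\beta)\quad\text{for all }\beta\in\mathcal B.\tag{3.1}$$

### 3.2. A single cell

Fix $\epsilon\in(0,1)$ and $L\ge4\beta_+$, and put

$$\kappa=\frac{\epsilon}{2+2\beta_+C_\Psi},\qquad\tau_1=\epsilon-\kappa,\qquad\tau_2=\epsilon.\tag{3.2}$$

Split $(0,1)$ into $D_1=(0,\tau_1)$, $D_2=(\tau_1,\tau_2)$ and $D_3=(\tau_2,1)$. For $\psi\in\Psi$, define a step function $g$ as follows. On $D_1$ use (3.1) with $a=2\beta_+\kappa$. On the two halves of $D_2$ set $g=L$ and $g=-L$. On $D_3$ set $g=0$.

**Lemma 3.1.** *There are $\varrho\in(0,\beta_-]$, $\gamma>0$, $C_0>0$ and, for $\psi\in\Psi$ and $\beta\in\mathcal B$, step functions $q^*$ with the following properties, where $u^*=\operatorname{sh}_\beta(q^*)$ and $X^*=x_{u^*}$.*

1. *$|q^*-g|\le2\beta_+$, $X^*(1)=0$, and $\big|\|u^*\|_{L^1}-L\kappa\big|\le6\beta_+\epsilon$.*
2. *On $D_3$, we have $q^*=0$ if $\psi(\beta)=0$ and $|q^*|\ge\beta+\varrho$ if $\psi(\beta)=1$.*
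3. *For every $\delta>0$ there is $W_0\in C_c^\infty(0,1)$, independent of $\psi$ and $\beta$, such that with $\mathcal E_0(Y)=\int_0^1(Y'^2+W_0Y^2)$, all $X,Y\in H^1(0,1)$ satisfy*

$$\mathcal E_0(Y)\ge\gamma\|Y\|_{H^1}^2,\tag{3.3}$$

$$\Big|\int_0^1(q^*-g)Y'+W_0X^*Y\Big|\le\delta\,\mathcal E_0(Y)^{1/2},\tag{3.4}$$

$$\Big|\int_0^1W_0XY\Big|\le C_0\|X\|_{H^1}\|Y\|_{H^1}\quad\text{if }Y\in H^1_0(0,1).\tag{3.5}$$

*Proof.* For $\theta\in\mathbb R$ set $a_1=\int_{D_1}\operatorname{sh}_\beta(g+\kappa\theta)$ and $a_3=|D_3|\operatorname{sh}_\beta(\theta)$. Consider the equation

$$\kappa^2\theta+a_3+\kappa a_1=0.\tag{3.6}$$

Its left-hand side increases in $\theta$ with slope at least $\kappa^2$ and equals $2\beta_+\kappa^2\psi(\beta)$ at $\theta=0$. Thus there is a unique root $\theta\le0$. It depends continuously on $\beta$ and vanishes if $\psi(\beta)=0$. At this root,

$$a_3\le0,\qquad\kappa^2|\theta|+|a_3|=\kappa a_1,\qquad0\le a_1\le2\beta_+\kappa .$$

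Hence both $\theta$ and $\vartheta:=-(a_1+a_3)/\kappa$ lie in $[-2\beta_+,0]$. Define $q^*-g$ to be $\kappa\theta$ on $D_1$, $\vartheta$ on $D_2$, and $\theta$ on $D_3$.

On $D_2$ we have $u^*=g+\vartheta-\beta\operatorname{sign}g$, so $\int_{D_2}u^*=\kappa\vartheta$. Therefore $X^*(\tau_1)=a_1$, $X^*(\tau_2)=-a_3$ and $X^*(1)=0$. On $(0,\epsilon)$, the function $|u^*|$ differs from $L\mathbf 1_{D_2}$ by at most $4\beta_+$, and $\int_{D_3}|u^*|=|a_3|\le2\beta_+\epsilon$. This proves part 1.

Suppose that $\psi(\beta)=1$ and $|\theta|\le\beta$. Then $a_3=0$, and (3.6) gives $a_1\le\kappa\beta_+$. But (3.1) gives $a_1\ge2\kappa\beta_+-\kappa\beta_+|D_1|>\kappa\beta_+$, a contradiction. So $|\theta|>\beta$ on the compact set $\mathcal B\cap\{\psi=1\}$, which proves part 2.

For part 3, introduce the bilinear forms

$$\mathfrak a(X,Y)=\frac{\kappa-1}{\kappa}X(\tau_1)Y(\tau_1)+\frac{1-\kappa}{\kappa^2}X(\tau_2)Y(\tau_2),\qquad\mathfrak b(X,Y)=X(0)Y(0)+X(1)Y(1).$$

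Since $\int_{D_2}Y'^2\ge\kappa^{-1}(Y(\tau_2)-Y(\tau_1))^2$, we have

$$\int_{D_2}Y'^2+\mathfrak a(Y,Y)\ge\kappa^{-2}\big(Y(\tau_2)-\kappa Y(\tau_1)\big)^2\ge0.$$

Thus $\|Y'\|^2+(\mathfrak a+\mathfrak b)(Y,Y)$ dominates $\int_{D_1\cup D_3}Y'^2+\mathfrak b(Y,Y)$. The latter controls $Y(\tau_1)^2+Y(\tau_2)^2$, and hence $|\mathfrak a(Y,Y)|$. Consequently, for some $\gamma>0$,

$$\|Y'\|^2+(\mathfrak a+\mathfrak b)(Y,Y)\ge2\gamma\|Y\|_{H^1}^2 .$$

Next, $\mathfrak b(X^*,\cdot)=0$ and

$$\int_0^1(q^*-g)Y'+\mathfrak a(X^*,Y)=\theta\,\big(Y(1)-\kappa Y(0)\big).$$

Indeed, the coefficients of $Y(\tau_1)$ and $Y(\tau_2)$ are $\kappa^{-1}$ and $-\kappa^{-2}$ times the left-hand side of (3.6).

Let $\Lambda>0$ and $0<\delta'\le\gamma$. Mollifying four point masses gives $W_0\in C_c^\infty(0,1)$ such that $\int W_0XY$ differs from $\mathfrak a+(1+\Lambda)\mathfrak b$ by at most $\delta'$, as a bilinear form on $H^1$. Then $\mathcal E_0(Y)\ge\gamma\|Y\|_{H^1}^2+\Lambda\mathfrak b(Y,Y)$, which gives (3.3). Estimate (3.5) holds with $C_0=\|\mathfrak a\|+\gamma$. The left-hand side of (3.4) is at most $(4\beta_+\Lambda^{-1/2}+C\delta')\mathcal E_0(Y)^{1/2}$. It remains to take $\Lambda$ large and $\delta'$ small. $\square$

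### 3.3. Assembling the cells

Given $W_0$ and a partition of $I$ into cells $I_n=(t_{n-1},t_n)$ of lengths $\ell_n$, define

$$\ell(t)=\ell_n,\qquad W(t)=\ell_n^{-2}W_0\Big(\frac{t-t_{n-1}}{\ell_n}\Big)\quad(t\in I_n),\tag{3.7}$$

$$|||v|||^2=\|v\|^2+\|x_v/\ell\|^2,\qquad\mathcal E(v)=\|v\|^2+\int_IWx_v^2 .$$

It is essential below that the cells may have very different lengths.

**Proposition 3.2.** *Suppose that*

$$L\ge4\beta_+,\qquad\alpha u_a\le-(L+3\beta_+),\qquad\alpha u_b\ge L+3\beta_+.\tag{3.8}$$

*There are $\gamma,\delta>0$ and $W_0\in C_c^\infty(0,1)$ such that the following holds for every sufficiently fine partition. We have $\mathcal E(v)\ge\gamma|||v|||^2$, and there is a step function $g$ with $|g|\le L$ such that, whenever $\beta\in\mathcal B$, $q\in L^2(I)$ and $u=\operatorname{Proj}_{[\alpha u_a,\alpha u_b]}\operatorname{sh}_\beta(q)$ satisfy*

$$\Big|\int_I(q-g)v+Wx_ux_v\Big|\le\delta\,|||v|||\quad\text{for all }v\in L^2(I),\tag{3.9}$$

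*it follows that*

$$\operatorname{err}_\beta(u)\le2\epsilon T,\qquad\big|\|u\|_{L^1}-L\kappa T\big|\le7\beta_+\epsilon T.\tag{3.10}$$

*Proof.* Take $W_0$ from Lemma 3.1, with $\delta$ to be fixed at the end. Constants $C$ are independent of $\delta$, $\beta$ and the partition.

Choose a fitting profile for each cell, and transplant $g,q^*,u^*$ and $D_1,D_2,D_3$ to it affinely. Since $u^*$ has mean zero on each cell, $x_{u^*}/\ell$ is the transplanted $X^*$. Apply Lemma 3.1 to $x_v/\ell$ on each cell and sum with weights $\ell_n$. From (3.3) we obtain $\mathcal E(v)\ge\gamma|||v|||^2$. From (3.4) and (3.9) we obtain, for $w=u-u^*$ and $\Delta=q-q^*$,

$$\Big|\int_I\Delta v+Wx_wx_v\Big|\le C\delta\,\mathcal E(v)^{1/2}.\tag{3.11}$$

The pointwise map $q\mapsto u$ is nondecreasing and $1$-Lipschitz, and it sends $q^*$ to $u^*$ by (3.8). Hence $w^2\le\Delta w$. Choosing $v=w$ in (3.11) yields $|||w|||\le C\delta$.

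To locate the zeros of $u$ we also have to estimate $\Delta$. If $v$ has mean zero on every cell, then $x_v$ vanishes at all nodes and $|||v|||\le\sqrt2\|v\|$. By (3.5) and (3.11), $|(\Delta,v)|\le C\delta\|v\|$ for such $v$. So $\|\Delta-\bar\Delta\|\le C\delta$, where $\bar\Delta$ is the cellwise mean.

On the copies of $D_2$, condition (3.8) shows that $q\mapsto u$ has slope one within distance $\beta_+$ of $q^*$. Hence $\min(|\Delta|,\beta_+)\le|w|$ there. These copies fill the fraction $\kappa$ of each cell, and $\bar\Delta$ is constant on cells. Passing from $\Delta$ to $\bar\Delta$ and back, we find

$$\|\min(|\Delta|,\beta_+)\|_{L^2(I)}\le C\delta .$$

For small $\delta$, the set $\{|\Delta|\ge\varrho\}$ therefore has measure at most $\epsilon T$. Outside this set, $u$ follows the pattern on all copies of $D_3$, by part 2 of Lemma 3.1. This proves the first estimate in (3.10). The second follows from part 1 of the lemma and $\|w\|\le C\delta$. $\square$

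## 4. Proofs of the main results

### 4.1. Auxiliary results on the smooth part of the functional

Let Assumption 2.2 hold and $0\in U_{\rm ad}$. After subtracting $y_0$ and moving a constant factor from $\xi$ to $\mu$, we may assume $y_0=0$ and $\xi(0)=1$. With $R(r)=\int_0^r(\xi-1)$, the state equation reads

$$\partial_ty+Ay=bu-AR(y).\tag{4.1}$$

Write $y=S(u)$, $z=S'(u)v$ and $z_2=S''(u)v^2$. Solving (4.1) in the eigenbasis, integrating by parts in time, and differentiating with respect to $u$ gives

$$\begin{aligned}y&=bx_u-\mathcal M\big(bx_u+R(y)\big),\\ z&=bx_v-\mathcal M\big(bx_v+R'(y)z\big),\\ z_2&=-\mathcal M\big(R'(y)z_2+\xi'(y)z^2\big).\end{aligned}\tag{4.2}$$

Set $\|w\|_\nu=\|e^{-\nu t}w\|$ for functions on $I$ or $Q$. On the $j$-th mode, $\mathcal M$ is causal convolution with $\lambda_je^{-\lambda_jt}$. By Young's inequality, $\mathcal M$ has norm at most one in $\|\cdot\|_\nu$ for every $\nu\ge0$. For $\nu>0$ and $x\in L^2(I)$, the same inequality gives

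$$\|\mathcal M(bx)\|_\nu\le\|A(\nu+A)^{-1}b\|\,\|x\|_\nu,\tag{4.3}$$

and the first factor on the right tends to zero as $\nu\to\infty$.

**Lemma 4.1.** *For every $\delta>0$ and all sufficiently large $\nu$,*

$$\|y-bx_u\|_\nu+\|y^2\|_\nu\le\delta\|x_u\|_\nu\qquad\text{for all }u\in U_{\rm ad}.$$

*Proof.* By (F1) the states are uniformly bounded, so $|R(y)|\le Cy^2$. In view of (4.2) and (4.3), it suffices to show that for each $\eta>0$ we have $\|y^2\|_\nu\le2\eta\|y\|_\nu$ for large $\nu$, uniformly in $u$.

This is clear if $|y|\le\eta$ on $Q$. Otherwise let $t_*$ be the first time with $\|y(t_*)\|_{L^\infty}=\eta$. By equicontinuity there is $\sigma>0$, independent of $u$, such that $t_*>2\sigma$ and $\|y(t)\|_{L^\infty}\ge\eta/2$ on $[t_*-2\sigma,t_*]$. All functions $y(t)$ lie in one compact subset of $C(\overline\Omega)$, so $\|y(t)\|\ge c>0$ on this interval. Thus $\|y\|_\nu^2\ge c^2\sigma e^{-2\nu(t_*-\sigma)}$, and

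$$\|y^2\|_\nu^2\le\eta^2\|y\|_\nu^2+Ce^{-2\nu t_*}\le\big(\eta^2+C'e^{-2\nu\sigma}\big)\|y\|_\nu^2 .\qquad\square$$

**Proposition 4.2.** *Let $W_0\in C_c^\infty(0,1)$ and $L,C_1,\delta_1>0$. There are arbitrarily fine partitions such that, for every $\tilde g\in C_c^\infty(I)$ with $|\tilde g|\le L$, some $y_d\in C^\infty(\bar I,C(\overline\Omega))$ satisfies $\nabla h(0)=-\tilde g$ and*

$$\Big|h(u)-h(0)+(\tilde g,u)-\frac\alpha2\int_IWx_u^2\Big|\le\delta_1|||u|||^2\quad\text{for all }u\in U_{\rm ad},\tag{4.4}$$

$$\Big|h''(u)v^2-\alpha\int_IWx_v^2\Big|\le\delta_1|||v|||^2\quad\text{for all }u\in\mathcal U,\ v\in L^2(I),\tag{4.5}$$

*where $\mathcal U=\{u\in U_{\rm ad}:|||u|||\le C_1\}$.*

*Proof.* **I. The desired state.** By Assumption 2.2, $b\ne0$, and on the span of the eigenfunctions the functional $(A\,\cdot\,,b^2)$ is not a multiple of $(\cdot\,,b)$. Hence this span contains $\pi_0,\pi_1$ with

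$$(\pi_0,b)=1,\qquad(\pi_1,b)=0,\qquad\xi'(0)\,(A\pi_1,b^2)=1.$$

Let $P=\tilde g\pi_0+\alpha W\pi_1$ and $y_d=-\partial_tP+AP$. Testing (4.1) with $P$ gives the exact formula

$$h(u)=h(0)-(\tilde g,u)+\frac12\|y\|^2+\int_Q\big(\tilde gA\pi_0+\alpha WA\pi_1\big)R(y).\tag{4.6}$$

In particular, $\nabla h(0)=-\tilde g$.

**II. The partition.** For $\nu>0$ and $N\in\mathbb N$, let $\omega$ be the multiple of $e^{-\nu t}$ with $\int_I\omega=N$. Choose the cells by $\int_{I_n}\omega=1$. We first take $\nu$ large and then $N$ large. Below, $C$ is independent of both, while $C_\nu$ may depend on $\nu$. For large $N$ the partition is as fine as required, and

$$\tfrac12\le\omega\ell\le2,\qquad C_\nu^{-1}N\le\omega\le C_\nu N,\qquad|W|\le C\omega^2,\qquad\|\omega x_v\|\le2|||v|||.$$

**III. Proof of (4.4).** We have

$$\big|R(y)-\tfrac12\xi'(0)b^2x_u^2\big|\le C|y|^3+C|y-bx_u|\,|y+bx_u|.$$

By Lemma 4.1, the integral of $\omega^2$ times the right-hand side is an arbitrarily small multiple of $\|\omega x_u\|^2$ if $\nu$ is large. By the normalization of $\pi_1$, the term containing $W$ in (4.6) therefore equals $\frac\alpha2\int_IWx_u^2$ up to $\frac{\delta_1}2|||u|||^2$. The other two terms containing $y$ are bounded by $C\|y\|^2\le C_\nu N^{-2}|||u|||^2$.

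**IV. Proof of (4.5).** By density we may take $v\in L^s(I)$. Differentiating (4.6) gives

$$h''(u)v^2=\int_Q\big(1+\xi'(y)AP\big)z^2+\int_Q\big(y+R'(y)AP\big)z_2.\tag{4.7}$$

For $u\in\mathcal U$, Lemma 4.1 gives $\|y\|\le C_\nu/N$. Since $S(U_{\rm ad})$ is relatively compact in $C(\overline Q)$, it follows that $\|y\|_{L^\infty}\to0$ uniformly on $\mathcal U$ as $N\to\infty$. The terms with $R'(y)$ in (4.2) can therefore be absorbed.

By (4.3), $\|\omega(z-bx_v)\|$ is then an arbitrarily small multiple of $\|\omega x_v\|$. As in step III, the first integral in (4.7) equals $\alpha\int_IWx_v^2$ up to $\frac{\delta_1}2|||v|||^2$.

For the second integral, (F3) and $b\in L^4$ give $\|z\|_{L^4}\le C\|x_v\|_{L^4}$. Using $\|x_v\|_{L^\infty}^2\le2\|x_v\|\|v\|$, we find

$$\|z_2\|\le C\|z\|_{L^4}^2\le C\|x_v\|^{3/2}\|v\|^{1/2}\le C_\nu N^{-3/2}|||v|||^2 .$$

Since $|AP|\le C_\nu N^2$ and $|R'(y)|\le C|y|$, we have $\|y+R'(y)AP\|\le C_\nu N$. The second integral is thus at most $C_\nu N^{-1/2}|||v|||^2$ in absolute value. $\square$

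### 4.2. One actuator: Proof of Theorem 2.3

As $\epsilon$ is arbitrary, it suffices to obtain the error bound $2\epsilon T$ for all small $\epsilon$.

**The cases $k=1,3,4$.** These problems coincide. Let $L$ satisfy (3.8); under our hypotheses, $L=4\beta_+$ does. Take $\gamma,\delta,W_0$ from Proposition 3.2 and set

$$C_1=\frac{4L\sqrt T}{\alpha\gamma},\qquad\delta_1=\min\Big\{\frac{\alpha\gamma}4,\frac{\delta}{1+C_1}\Big\}.$$

Choose a sufficiently fine partition by Proposition 4.2, and let $g$ be the associated step function. Pick $\tilde g\in C_c^\infty(I)$ with $|\tilde g|\le L$ and $\|\tilde g-g\|\le\delta_1$. Let $y_d$ be the corresponding desired state.

By (4.4), every admissible control satisfies

$$f(u)-f(0)\ge\frac{\alpha\gamma}4|||u|||^2-L\sqrt T\,|||u|||.$$

All global solutions therefore belong to the convex set $\mathcal U$. On $\mathcal U$, estimate (4.5) gives $f''(u)v^2\ge\frac{\alpha\gamma}2|||v|||^2$. This proves statements 1 and 2, and it shows that $\bar u_\beta$ depends continuously on $\beta$ in $L^2(I)$.

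Write $\bar u=\bar u_\beta$. The segment from $0$ to $\bar u$ lies in $\mathcal U$, and

$$(\bar q,v)=(\tilde g,v)-\int_0^1h''(r\bar u)[\bar u,v]\,\mathrm dr .$$

By the polarized form of (4.5) and by (F2), the pair $q=\bar q$, $u=\alpha\bar u$ satisfies the hypotheses of Proposition 3.2, including (3.9). Hence (3.10) holds for $\alpha\bar u$, which proves statement 3.

**The case $k=6$.** A *thickening* of the pattern is a pattern over $[\beta_-/2,2\beta_+]$ whose two sets are relative neighbourhoods of $E_0$ and $E_1$. Fix one. If $|\tilde\beta-\beta|$ is sufficiently small, the original error at $\beta$ is bounded by the error for the thickening at $\tilde\beta$.

Dilate the thickening and its profiles in the weight variable by a factor $\sigma>0$. The number $\kappa$ in (3.2) does not depend on $\sigma$. Set $L=\alpha\sigma/(\kappa T)$. If first $\epsilon$ and then $\sigma$ is small, (3.8) holds with $2\sigma\beta_+$ in place of $\beta_+$.

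The first part of the proof now provides unique solutions $w_{\tilde\beta}$ of (P$_1$) with weights $\sigma\tilde\beta$, $\tilde\beta\in[\beta_-/2,2\beta_+]$. They follow the thickening up to $2\epsilon T$, and by (3.10),

$$\big|\sigma^{-1}\|w_{\tilde\beta}\|_{L^1}-1\big|\le14\beta_+\epsilon T/\alpha .$$

For $\beta\in\mathcal B$, the intermediate value theorem gives $\tilde\beta=\beta+O(\epsilon)$ with $\sigma\tilde\beta=\beta\|w_{\tilde\beta}\|_{L^1}$. For every $u$,

$$\beta\big(j_6(u)-j_6(w_{\tilde\beta})\big)\ge\sigma\tilde\beta\big(j_1(u)-j_1(w_{\tilde\beta})\big).$$

So $w_{\tilde\beta}$ is the unique global solution of (P$_6$) with weight $\beta$, and all three statements follow. $\square$

### 4.3. Two actuators: Proof of Theorem 2.5

We may assume $\xi=1$. Let $T_\lambda v=\int_0^te^{-\lambda(t-r)}v(r)\,\mathrm dr$ and $K_\lambda=T_\lambda^*T_\lambda$. The function $\theta=K_\lambda v$ is the solution of

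$$\lambda^2\theta-\theta''=v,\qquad\theta'(0)=\lambda\theta(0),\qquad\theta(T)=0.\tag{4.8}$$

If $b_i=\sum_{j=1}^2\mathsf B_{ji}\phi_j$, then

$$\nabla h(u)=\mathsf Ku-g,\qquad\mathsf K=\mathsf B^T\operatorname{diag}(K_{\lambda_1},K_{\lambda_2})\mathsf B .$$

For invertible $\mathsf B$, every smooth $g$ with $g(T)=0$ occurs, namely for $y_d=\sum_j(\lambda_j-\partial_t)(\mathsf B^{-T}g)_j\,\phi_j$.

We solve the problems without bounds. Their solutions satisfy $\alpha\|\bar u\|\le\|g\|$ and $\alpha|\bar u_i|\le|\bar q_i|$, where $\bar q=g-\mathsf K\bar u$. They are thus bounded uniformly in $\beta$, and sufficiently wide bounds are inactive. By strong convexity, $\bar u$ and $\bar q$ depend continuously in $L^2$ on $g\in L^2$ and on $\mathsf K\ge0$, uniformly in $\beta$.

We abbreviate $K=K_{\lambda_1}$ and $\lambda=\lambda_1$. We also fix a partition into intervals $I_n$ with fitting profiles $\psi_n$.

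#### 4.3.1. The functional $j_1$

Take $b_1=\eta\phi_1$, $b_2=\kappa\eta\phi_1+\eta'\phi_2$ and $g_1=0$, with a new parameter $\kappa\in(0,1)$. The conclusion will follow from an $L^2$-estimate for $\bar q$. By continuity, it suffices to prove this estimate for $\eta'=0$ and a step function $g_2$.

In that case $\bar q=(\theta,g_2+\kappa\theta)$ with $\theta=-\eta^2K(\bar u_1+\kappa\bar u_2)$. By (4.8),

$$\frac\alpha{\eta^2}\,\mathfrak e(\theta,\zeta)+\int_I\big[\operatorname{sh}_\beta(\theta)+\kappa\operatorname{sh}_\beta(g_2+\kappa\theta)\big]\zeta=0\tag{4.9}$$

for all $\zeta\in H^1(I)$ with $\zeta(T)=0$. Here $\mathfrak e(\theta,\zeta)=(\theta'-\lambda\theta,\zeta'-\lambda\zeta)$, which is coercive on this space.

By (3.1) there are $a>0$ and $1$-periodic step functions $G_n$, vanishing outside a fraction $\epsilon$ of the period, with $\int_0^1\operatorname{sh}_\beta(G_n)=a\psi_n(\beta)$. Adding two cancelling pieces, we arrange that $G_n$ takes both values $\pm2\beta_+$. For $t\in I_n$ set $g_2(t)=G_n(Nt)$ and

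$$F_\beta(t,r)=\operatorname{sh}_\beta(r)+\kappa\int_0^1\operatorname{sh}_\beta(G_n+\kappa r).$$

The slopes of $F_\beta(t,\cdot)$ lie in $[c,2]$ for some $c>0$. For $|r|\le\beta_+$, the lower bound comes from the two added pieces.

Let $\theta^*_\beta(t)$ be the zero of $F_\beta(t,\cdot)$. It is continuous in $\beta$, lies in $[-\beta_+-\kappa a,0]$, and vanishes if $\psi_n(\beta)=0$. Choose $\kappa$ so small that $\kappa\beta_+<a$ and $\kappa(\beta_++a)<\beta_-$. If $\psi_n(\beta)=1$, then $F_\beta(t,-\beta)\ge\kappa(a-\kappa\beta_+)>0$. So in this case $\theta^*_\beta<-\beta$, and in every case $\kappa|\theta_\beta^*|<\beta_-$, both with a uniform margin.

By Chebyshev's inequality, it remains to make $\sup_{\beta\in\mathcal B}\|\theta-\theta_\beta^*\|$ arbitrarily small. The assertion then follows with $2\epsilon T$ in place of $\epsilon$.

Fix $\eta$, and let $N\to\infty$ along weights converging to some $\beta$. The solutions of (4.9) are bounded in $H^1$, so a subsequence converges weakly in $H^1$ and uniformly. By periodic averaging, its limit $\theta$ satisfies (4.9) with the bracket replaced by $F_\beta(t,\theta)$.

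Let $\zeta_0=\chi\theta_\beta^*$, where $\chi\in C_c^\infty(I)$ vanishes near the nodes. Testing the limit equation with $\theta-\zeta_0$ gives

$$c\|\theta-\zeta_0\|^2\le\frac\alpha{4\eta^2}\,\mathfrak e(\zeta_0,\zeta_0)+2\|\zeta_0-\theta_\beta^*\|\,\|\theta-\zeta_0\|.$$

Choose $\chi$ close to $1$ in $L^2$, and then $\eta$ large. All such limits are then as close to $\theta_\beta^*$ as desired. Since $\mathcal B$ is compact, the uniform estimate holds for large $N$. $\square$

#### 4.3.2. The functionals $j_7$ and $j_5$

For $k=7$, optimality means $\bar u(t)=\Sigma_\beta(\bar q(t))$, where $\Sigma_\beta(q)$ minimizes $\frac\alpha2|u|_2^2+\frac\beta2|u|_1^2-q\cdot u$ over $\mathbb R^2$. This map is $\alpha^{-1}$-Lipschitz. With $r=\beta_-/(\alpha+\beta_-)$, we have

$$|q_2|\le r|q_1|\quad\Longrightarrow\quad\Sigma_\beta(q)=\Big(\frac{q_1}{\alpha+\beta},0\Big),\tag{4.10}$$

and likewise with the indices exchanged. Take $b_i=\eta\phi_i$, with $\eta>0$ so small that $\mathsf K$ has norm at most $\alpha r/10$ on $L^\infty(I,\mathbb R^2)$.

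Let $Z\subset I$ be an open set with $|Z|\le\epsilon$ whose complement consists of one compact interval in each $I_n$. Choose $\chi_n\in C_c^\infty(I_n)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $I_n\setminus Z$. Put

$$\zeta=\frac{\eta^2}{\alpha+\beta},\qquad\mathcal L=\lambda^2-\partial_t^2,\qquad\Theta_\beta=\frac5r\sum_n\psi_n(\beta)\chi_n(t)\,e^{t\sqrt{\lambda^2+\zeta}} .$$

We claim that there is $g_1\in C_c^\infty(Z)$ such that $q_\beta^0=(1+\zeta K)^{-1}g_1$ satisfies

$$\sup_{\beta\in\mathcal B}\|q_\beta^0-\Theta_\beta\|_{L^\infty(I\setminus Z)}<r/10.\tag{4.11}$$

The operators $\mathcal R=K(1+\zeta K)^{-1}\colon L^2\to L^\infty$ are uniformly bounded. By (4.8), they are left inverses of $\mathcal L+\zeta$ on $C_c^\infty(I)$. The function $-\zeta^{-1}(\mathcal L+\zeta)\Theta_\beta$ vanishes outside $Z$ and depends continuously on $\zeta$. By Weierstrass' theorem, it can be approximated in $L^2$, uniformly in $\zeta$, by a polynomial $\sum_j\zeta^jw_j$ with $w_j\in C_c^\infty(Z)$.

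Set $g_1=\sum_j(-\mathcal L)^jw_j$. Since $\mathcal L+\zeta$ divides $(-\mathcal L)^j-\zeta^j$, the function $\mathcal R(g_1-\sum_j\zeta^jw_j)$ is supported in $Z$. Outside $Z$ we therefore have

$$q_\beta^0=g_1-\zeta\mathcal Rg_1=-\zeta\mathcal R\sum_j\zeta^jw_j .$$

The right-hand side approximates $\mathcal R(\mathcal L+\zeta)\Theta_\beta=\Theta_\beta$ uniformly, which proves (4.11).

Now let $g_2=\sum_n\chi_n$ and $\Delta=\bar q-(q_\beta^0,0)$. By (4.10), $(q_\beta^0,0)=(g_1,0)-\mathsf K\Sigma_\beta(q^0_\beta,0)$. Subtracting this from $\bar q=g-\mathsf K\Sigma_\beta(\bar q)$ gives

$$\|\Delta-(0,g_2)\|_{L^\infty}\le\tfrac r{10}\|\Delta\|_{L^\infty}.$$

Thus $\|\Delta\|_{L^\infty}\le10/9$, and the left-hand side is at most $r/9$. Outside $Z$ we obtain $8/9\le\bar q_2\le10/9$, together with $|\bar q_1|\le r/4$ on $E_0$ and $\bar q_1\ge4/r$ on $E_1$. The assertion for $k=7$ follows from (4.10).

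For $k=5$, let $\Pi(\tilde\beta)=3\beta_+\tilde\beta/(\alpha+\tilde\beta)$. Carry out the preceding construction for the pullback of a thickening under $\Pi$, writing $\tilde\beta$ for the weight in (P$_7$).

Given $H>0$, add to $g_1$ a function $w\in C_c^\infty(Z)$ with $\|w\|=H$. If $w$ oscillates fast enough, then $Kw$ and $\mathcal Rw$ are uniformly small. So (4.11) persists, and $\bar q-(w,0)$ is bounded independently of $H$. Consequently,

$$j_5(\bar u_{\tilde\beta})=\frac H{\alpha+\tilde\beta}+O(1).$$

Multiply $g$ by $3\beta_+/H$. This rescales the solutions of (P$_7$) without changing their supports. Afterwards $\tilde\beta j_5(\bar u_{\tilde\beta})=\Pi(\tilde\beta)+O(1/H)$, uniformly in $\tilde\beta$.

For large $H$, every $\beta\in\mathcal B$ therefore equals $\tilde\beta j_5(\bar u_{\tilde\beta})$ for some $\tilde\beta$ with $\Pi(\tilde\beta)$ close to $\beta$. Since $\partial j_7=j_5\,\partial j_5$ and the problems are convex, $\bar u_{\tilde\beta}$ solves (P$_5$) with weight $\beta$. It has the required supports by the choice of the thickening. $\square$

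#### 4.3.3. The functional $j_2$

Choose $\beta_1,\dots,\beta_{n-1}\in\mathcal B$ and a sign such that $\pm\prod_j(\beta-\beta_j)$ is negative on $\mathcal B_0$ and positive on $\mathcal B_1$. The operator $K$ is compact, self-adjoint and positive definite. It thus has orthonormal eigenfunctions $e_1,\dots,e_n$ with distinct eigenvalues $\sigma_i>0$. By (4.8), they are smooth and vanish at $T$. Set

$$g_2=2\beta_+\sum_ie_i,\qquad q(r)=2\beta_+\sum_i\frac r{r+\sigma_i}\,e_i\quad(r>0).$$

The equation $\|q(r)\|=\beta$ defines a continuous, strictly increasing function $r(\beta)$ on $\mathcal B$. By partial fractions there is $e\in\operatorname{span}\{e_i\}$ with

$$(e,q(r))=\pm\,r\,\frac{\prod_j(r-r(\beta_j))}{\prod_i(r+\sigma_i)} .$$

For small $\tau>0$, the function $\|q(r(\beta))+\tau e\|-\beta$ is therefore negative on $\mathcal B_0$ and positive on $\mathcal B_1$.

Take $g_1=g_2+\tau e$, $b_1=\eta\phi_1+\phi_2$ and $b_2=\eta\phi_1$. Let $(0,w)$ be optimal among the controls with vanishing first component. Since $\|g_2\|>\beta$, we have $w\ne0$ and

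$$q_2:=g_2-\eta^2Kw=(\alpha+\beta/\|w\|)\,w .$$

With $r=\eta^{-2}(\alpha+\beta/\|w\|)$, this gives $w=\eta^{-2}(K+r)^{-1}g_2$ and $q_2=q(r)$. Thus $\|q_2\|=\beta+\alpha\|w\|=\beta+O(\eta^{-2})$, and $q_2\to q(r(\beta))$ uniformly on $\mathcal B$ as $\eta\to\infty$.

Finally, $\bar u_{\beta,1}\equiv0$ holds exactly when $(0,w)$ solves (P$_2$), that is, when $\|q_2+\tau e\|\le\beta$. This proves the assertion for large $\eta$. $\square$

### 4.4. Limitations: The linear case with one actuator

Proposition 2.6 is a continuous counterpart of the diagonal dominance criterion in [5]. Its proof uses the classical fact that the reciprocal of a Stieltjes function is a complete Bernstein function [12]. Related positivity results for completely monotone kernels appear in [11].

*Proof of Proposition 2.6.* Let $\xi=1$. Then $\nabla h(u)=\mathsf Ku-g$ with $\mathsf K=\sum_j\langle b,\phi_j\rangle^2K_{\lambda_j}$. The series converges in norm, since $\|K_\lambda\|\le\min(T,1/\lambda)^2$ and $b\in W_D^{-1,2}$. By continuous dependence on $\mathsf K$, we may assume that $\mathsf K=\sum_jc_jK_{\lambda_j}$ is a nonempty finite sum with $c_j>0$ and distinct $\lambda_j>0$.

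Let $k=1$ and $0\le\beta<\beta'$. Put $\delta=\beta'-\beta$, $v=\bar u_\beta-\bar u_{\beta'}$ and $\theta=\mathsf Kv=\bar q_{\beta'}-\bar q_\beta$. By (F2), $v\le0$ where $\theta>\delta$, and $v\ge0$ where $\theta<-\delta$. So $vw\le0$ for $w=\operatorname{sh}_\delta(\theta)$.

Extend $v$ by zero to $(-\infty,0)$ and then oddly about $T$. By (4.8), $\theta$ is the restriction of $F(-\partial_t^2)v$, where $F(r)=\sum_jc_j/(\lambda_j^2+r)$. We extend $\theta$ and $w$ accordingly, and $vw\le0$ then holds on $\mathbb R$. The zeros $-r_i$ of $F$ interlace its poles, and $F'<0$ at each of them. Hence

$$\frac1{F(r)}=\frac1{F(0)}+a_0r+\sum_ia_i\Big(1-\frac{r_i}{r+r_i}\Big),\qquad a_0,a_i,r_i>0 .$$

With the even probability densities $\rho_i(t)=\frac12\sqrt{r_i}\,e^{-\sqrt{r_i}|t|}$, this means

$$v=\theta/F(0)-a_0\theta''+\sum_ia_i(\theta-\rho_i*\theta).$$

Multiply by $w$ and integrate over $\mathbb R$. We have $\theta w\ge w^2$, $\theta'w'\ge0$, and

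$$\int(\theta-\rho_i*\theta)\,w=\frac12\iint\rho_i(t-t')\big(\theta(t)-\theta(t')\big)\big(w(t)-w(t')\big)\,\mathrm dt\,\mathrm dt'\ge0 .$$

Thus $w=0$, that is, $|\bar q_{\beta'}-\bar q_\beta|\le\beta'-\beta$. It follows that $\operatorname{sh}_{\beta'}(\bar q_{\beta'})$ lies between $0$ and $\operatorname{sh}_\beta(\bar q_\beta)$, and (F2) gives the claim.

For $k=6$, the control $\bar u_\beta$ solves (P$_1$) with weight $\beta\|\bar u_\beta\|_{L^1}$. If this weight exceeded $\beta'\|\bar u_{\beta'}\|_{L^1}$, the first part would give $\|\bar u_\beta\|_{L^1}\le\|\bar u_{\beta'}\|_{L^1}$, a contradiction. So the two weights are ordered like $\beta$ and $\beta'$, and the first part applies. $\square$

Proposition 2.6 shows that neither $\xi'(y_0)\ne0$ nor the condition on $b$ can simply be deleted from Assumption 2.2. For the latter, take Neumann conditions and a constant actuator. The state is then constant in space and solves a linear equation, whatever $\xi$ is.

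The desired states constructed for Theorem 2.3 are large and oscillate rapidly in time, and we claim no bound on them. The controls are small on most of the prescribed support. When the support grows from almost nothing, this is unavoidable, because $\|\bar u_\beta\|_{L^1}$ is nonincreasing and the bounds are fixed. We have not treated $\alpha=0$, boundary actuators in Theorem 2.3, or $k=3,4,6$ for linear equations with two actuators.
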